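# A sharp attention threshold for risk dominance under experience-weighted attraction learning on networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which convention prevails in the long run when agents on a network learn by the stochastic experience-weighted attraction (EWA) rule. The stage game is a symmetric $2\times2$ coordination game whose risk-dominant action is inefficient and earns a non-negative payoff against a coin toss. I find an explicit threshold $\eta^*$, depending on the payoffs alone, for the weight agents put on forgone payoffs. If all weights exceed $\eta^*$, the risk-dominant convention is uniquely stochastically stable on every network, however agents differ in memory, accuracy and frequency of revision. This follows from an explicit bound valid at every noise level. If all weights are below $\eta^*$, then on every network there are accuracies and revision frequencies under which the efficient convention has long-run probability arbitrarily close to one. I also show that, when all weights exceed $\eta^*$ and everyone revises in every period, the process selects a single stable state of its deterministic approximation as memory grows long at fixed noise.

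## 1 Introduction

A coordination game on a network can have many equilibria, and a central task of learning theory is to say which one will be observed. The classical answer is the risk-dominant convention. It was obtained mainly for agents who respond to the current actions of their neighbours. Experimental subjects also accumulate experience, forget it gradually, and react more to payoffs they received than to payoffs they missed. The experience-weighted attraction (EWA) rule of Camerer and Ho (1999) captures these features.

Guo (2023) brought this rule to network coordination games. Each agent has her own depreciation rate $\psi_i$, accuracy $\lambda_i$, and weight $\eta_i$ on forgone payoffs, which I call her *attention*. Guo replaces random play by a differential equation and studies its stable fixed points, the *behavioural equilibria*. These can outnumber the Nash equilibria, and the one reached depends on initial attractions. A unique prediction emerges when agents are very inaccurate or very forgetful. Where there are several behavioural equilibria, the question of selection is left open.

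I study this question for the random process itself, and I allow agents to revise their actions at different frequencies. Let $z$ and $w$ be the payoffs from coordinating on the efficient action $C$ and on the risk-dominant action $D$. Let $y$ and $x$ be the payoffs of $C$ and $D$ under mis-coordination. I keep Guo's payoff assumptions and add $w+x\ge0$. The results turn on the number
$$\eta^*=\frac{z-w}{x-y}\in(0,1).$$

I first show that if every $\eta_i$ exceeds $\eta^*$, each agent plays $C$ at most a fraction $1/(1+e^{h})$ of the time in the long run. The exponent $h$ is explicit, does not involve the number of agents, and tends to infinity with $\min_i\lambda_i/\psi_i$. The risk-dominant convention is therefore selected on every network as agents become accurate or retentive, even if they do so at very different rates.

I then show that $\eta^*$ cannot be lowered on any network. If every $\eta_i$ is below $\eta^*$, suitable accuracies and revision frequencies make the whole population play $C$ almost all the time. So $\eta^*$ is exactly the attention needed for risk dominance to be robust to the other behavioural parameters.

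Finally, I keep the noise fixed, let everyone revise in every period, and take the limit that yields Guo's differential equation. This equation has exactly one behavioural equilibrium in which all agents favour $D$. If every $\eta_i$ exceeds $\eta^*$, the stationary distribution concentrates on it. The error for each agent is uniform over networks of bounded degree, provided the parameters stay in fixed compact ranges.

## 2 Literature Review

Long-run selection of the risk-dominant convention goes back to Kandori, Mailath and Rob (1993), Young (1993) and Ellison (1993). Under log-linear learning it holds on every network (Blume, 1993; Young, 1998), because the stationary distribution is a Gibbs measure. Wang, Akyol and Vasconcelos (2026, Theorem 4) use this measure to bound the probability of coordination at fixed noise, for memoryless agents with a common accuracy on a regular graph. My bound has the same form without these three restrictions. Alós-Ferrer and Netzer (2010) show that selection by logit dynamics can depend on the timing of revisions.

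The closest general results are those of Peski (2010) and Newton (2021). They derive stochastic stability on networks from an asymmetry between the two actions, and Newton allows agents to follow different rules. I borrow their idea of comparing a rule with its mirror image. Their results concern finite chains in the limit of vanishing noise. Here the state is a continuous summary of the whole past, and the bounds hold at fixed noise.

A second literature studies learning with a constant step size. Benaïm and Hirsch (1999) show that, for a cooperative and irreducible mean dynamic and suitable noise, invariant measures concentrate on stable equilibria. Theorem 2 below identifies which one in the present model. Williams (2018) derives a selection criterion for discounted stochastic fictitious play in the same kind of limit. Pangallo et al. (2017) and Dall'Asta (2021) simulate stochastic rules of the EWA type in $2\times2$ games and on networks, respectively.

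Rules driven by received payoffs are known to be able to favour efficiency (Bilancini and Boncinelli, 2020; Chasparis, 2025). The contribution here is to locate the exact point between reinforcement and belief learning at which this becomes possible. My construction gives agents separate time scales, a device used for another purpose by Leslie and Collins (2003).

The main tool, Lemma 3, is a pair of inequalities for dependent logit choices. The first combines a derivative formula in the style of Russo (1981) with the correlation inequality of Harris (1960), and is a relative of the half-space inequality of Bobkov (1996). The second adapts the isoperimetric argument of Bobkov (1997), in the martingale form of Capitaine, Hsu and Ledoux (1997). It also uses the composition idea of Dong, Roth and Su (2022). I prove both in full.

Section 3 presents the model. Section 4 establishes the threshold, and Section 5 selects among behavioural equilibria. Section 6 gives extensions and Section 7 concludes. Longer proofs are in the Appendix.

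## 3 The Model

### 3.1 Stage Game

The row player's payoff $\Pi$ is

| | $C$ | $D$ |
|---|---|---|
| $C$ | $z$ | $y$ |
| $D$ | $x$ | $w$ |

**Assumption 1.** $z>w>x>y$, $\;w+x>z+y$, and $w>0$.

**Assumption 2.** $w+x\ge0$.

Assumption 1 is taken from Guo (2023). It makes $C$ efficient and $D$ risk dominant. Assumption 2 says that $D$ does not lose on average against a coin toss. It holds whenever payoffs are non-negative, and in both of Guo's examples with a conflict between risk dominance and efficiency. I code $D$ as $+1$ and $C$ as $-1$.

### 3.2 Networks

There are $n\ge2$ agents on a connected undirected network without loops, with adjacency matrix $G$. Agent $i$ has neighbours $N_i$ and degree $d_i$. She uses one action against all her neighbours and collects the sum of the payoffs.

### 3.3 Behavioural Rules

Periods $t=0,1,\dots$ have length $\Delta\in(0,1]$. Agent $i$ has parameters $\psi_i>0$, $\lambda_i>0$, $\eta_i\in[0,1]$ and a revision probability $\rho_i\in(0,1]$. She holds an attraction $a_{i,k}(t)$ for each action $k$. Write
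$$q_i=a_{i,D}-a_{i,C},\qquad \phi_i=e^{-\psi_i\Delta},\qquad \sigma(a)=\frac1{1+e^{-a}}.$$

In period $t$ she revises with probability $\rho_i$, independently of everything else. If she revises, she sets $s_i(t)=D$ with probability $\sigma(\lambda_iq_i(t))$ and $s_i(t)=C$ otherwise, using an independent draw. If she does not revise, $s_i(t)=s_i(t-1)$. Then every agent updates:
$$a_{i,k}(t+1)=\phi_ia_{i,k}(t)+\Delta\big[\eta_i+(1-\eta_i)\mathbf 1\{s_i(t)=k\}\big]\sum_{j\in N_i}\Pi(k,s_j(t)).$$
The case $\eta_i=1$ is belief learning and $\eta_i=0$ is reinforcement learning. Taking differences,
$$q_i(t+1)=\phi_iq_i(t)+\Delta\sum_{j\in N_i}g_i(s_i(t),s_j(t)),\tag{1}$$
where
$$\begin{aligned}g_i(1,1)&=w-\eta_iy,&\qquad g_i(1,-1)&=x-\eta_iz,\\ g_i(-1,1)&=\eta_iw-y,& g_i(-1,-1)&=\eta_ix-z.\end{aligned}$$
Extend $g_i$ to $[-1,1]^2$ so that it is affine in each argument. By Assumption 1 it is increasing in the second argument.

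When all $\rho_i=1$, the expected motion of (1) as $\Delta\to0$ is
$$\dot q_i=F_i(\mathbf q):=-\psi_iq_i+\sum_{j\in N_i}g_i(m_i,m_j),\qquad m_i=\tanh(\lambda_iq_i/2).\tag{2}$$
This is the system of Guo (2023). As there, a *behavioural equilibrium* is an asymptotically stable fixed point of (2).

### 3.4 Parameter Space and Notations

Inequalities between vectors hold coordinate by coordinate. Let $\bar g=2\max\{|w|,|x|,|y|,|z|\}$, so that $|g_i|\le\bar g$, and let $Q_i=d_i\bar g(1+1/\psi_i)$. I will use the elementary bounds
$$\frac1a\le\frac1{1-e^{-a}}\le1+\frac1a\qquad(a>0).\tag{3}$$
They show that (1) preserves the box $\mathcal Q=\prod_i[-Q_i,Q_i]$, and every larger box centred at zero. So $Z(t)=(\mathbf q(t),\mathbf s(t-1))$ is a Markov chain on the compact space $\mathcal Q\times\{-1,1\}^n$.

**Lemma 1.** *The chain has a unique stationary distribution $\mu$. For every continuous $f$, $\mathbb Ef(Z(t))\to\int f\,d\mu$ uniformly over initial states. The same holds if (1) is replaced by $q_i(t+1)=\phi_iq_i(t)+r_i(\mathbf s(t))$, with any $\phi_i\in[0,1)$ and any functions $r_i$, on any compact box that the recursion preserves.*

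The proof is in the Appendix. By Breiman (1960), uniqueness implies that time averages of continuous functions converge almost surely to their $\mu$-means. The $\mu$-probability of an action profile is thus its long-run frequency from any initial attractions.

Finally, define
$$\beta_i=\frac{\lambda_id_i\Delta}{1-\phi_i}\ \ge\ \frac{\lambda_id_i}{\psi_i},\qquad \delta_i=\frac12\min\big\{(x-y)(\eta_i-\eta^*),\ w+x-\eta_i(y+z)\big\}.$$
The second entry of the minimum equals $(1-\eta_i)(w+x)+\eta_i(w+x-y-z)$. Under Assumptions 1 and 2 it is positive for $\eta_i>0$. Hence $\delta_i$ has the sign of $\eta_i-\eta^*$.

## 4 Long-Run Conventions

This section proves the main result.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Fix any network, any $\Delta$ and any $\boldsymbol\psi$.*

*(1) Suppose $\eta_i\ge\eta^*$ for all $i$. Then for all $\boldsymbol\lambda$ and $\boldsymbol\rho$, and every set $S$ of agents,*
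$$\mu(s_i=D\text{ for all }i\in S)\ \ge\ (1+e^{-h})^{-|S|},\qquad h:=\min_i\beta_i\delta_i.$$

*(2) Suppose $\eta_i<\eta^*$ for all $i$. Then for every $\varepsilon>0$ and $\underline\lambda>0$ there are $\lambda_i\ge\underline\lambda$ and $\rho_i\in(0,1]$ such that*
$$\mu(s_i=C\text{ for all }i)\ \ge\ 1-\varepsilon.$$

The following consequences are immediate.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold, and fix any network.*

*(1) Fix $\eta_i>\eta^*$ for all $i$. Then $\mu(\text{all play }D)\to1$ as $\min_i\lambda_i/\psi_i\to\infty$, uniformly in $\boldsymbol\rho$ and $\Delta$. In this sense the risk-dominant convention is uniquely stochastically stable.*

*(2) Let agents have a common attention $\eta$. Then every agent plays $D$ at least half of the time, for all $\boldsymbol\psi,\boldsymbol\lambda,\boldsymbol\rho$, if and only if $\eta\ge\eta^*$.*

Part (1) covers the limits $\boldsymbol\lambda\to\boldsymbol\infty$ and $\boldsymbol\psi\to\mathbf 0$ of Guo's Proposition 3. In those limits, if $wz>xy$, every strict Nash equilibrium is approximated by a behavioural equilibrium. Above the threshold only one of them survives random play.

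To see where $\eta^*$ comes from, consider how strongly each convention reinforces itself along one link:
$$R_i^D=g_i(1,1)=w-\eta_iy,\qquad R_i^C=-g_i(-1,-1)=z-\eta_ix.$$
Comparing these numbers is the test of risk dominance when $\eta_i=1$, and the test of efficiency when $\eta_i=0$. In general $R_i^D-R_i^C=(x-y)(\eta_i-\eta^*)$.

The proof of part (1) has two steps. The first bounds the learning rule below by one that treats the actions symmetrically, plus a constant push towards $D$.

**Lemma 2.** *Suppose Assumption 1 holds. Let $J_i=\frac12[w-x+\eta_i(z-y)]$ and $K_i=\frac12[w+x-\eta_i(y+z)]-\delta_i$. Then $J_i>0$, $K_i\ge0$, and*
$$g_i(s,s')\ \ge\ \delta_i+K_is+J_is'\qquad\text{for all }s,s'\in\{-1,1\}.$$

**Proof:** The signs follow from Assumption 1 and the definition of $\delta_i$. For $s=1$ there is equality. For $s=-1$ the right side therefore equals $2\delta_i-g_i(1,-s')$, so we need $g_i(-1,s')+g_i(1,-s')\ge2\delta_i$. For $s'=-1$ this sum is $\eta_i(x-y)-(z-w)$, which is at least $2\delta_i$. For $s'=1$ it is $(x-y)-\eta_i(z-w)$, which is at least as large. ∎

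Symmetry alone would only show that $D$ is played at least half of the time. The second step measures the effect of the push. Its second part is needed in Section 5.

**Lemma 3.** *Let $X_1,\dots,X_M$ be random variables in $\{-1,1\}$. Suppose that for constants $h\ge0$ and $c_{vu}\ge0$,*
$$\mathbb P(X_v=1\mid X_1,\dots,X_{v-1})\ \ge\ \sigma\Big(h+\sum_{u<v}c_{vu}X_u\Big)\qquad\text{for all }v.\tag{4}$$

*(1) For every $S\subseteq\{1,\dots,M\}$, $\ \mathbb P(X_v=1\text{ for all }v\in S)\ge\sigma(h)^{|S|}$.*

*(2) Let $b_1,\dots,b_M\ge0$, and let $\tau>0$ satisfy $\tau^2\ge4\sum_{v>u}c_{vu}^2+2b_u$ for every $u$. Then*
$$\mathbb P\Big(h+\sum_ub_uX_u\le0\Big)\le\exp\Big(-\frac{h^2}{2\tau^2}\Big).$$

The proof is in the Appendix. The idea of part (1) is that an uncertain outcome must be settled by the individual decisions, so their total influence on it is at least its variance. The push acts on all these decisions. It therefore raises the log-odds of the outcome at least one for one, however strong the feedback $c_{vu}$ is.

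**Proof of Theorem 1(1):** Define the non-negative matrix
$$A_{ii}=\lambda_id_iK_i,\qquad A_{ij}=\lambda_iJ_iG_{ij}\quad(j\ne i).$$
By Lemma 1 we may choose the initial state. Take $\lambda_iq_i(0)=\beta_i\delta_i$ and $s_i(-1)=1$ for all $i$. Since $\phi_i\beta_i+\lambda_id_i\Delta=\beta_i$, equation (1), Lemma 2 and induction give
$$\lambda_iq_i(t)\ \ge\ \beta_i\delta_i+\Delta\sum_{k=0}^{t-1}\phi_i^{\,t-1-k}\sum_jA_{ij}s_j(k).\tag{5}$$

Fix $T$ and condition on who revises in each of the periods $0,\dots,T$. List the resulting decisions as $X_1,\dots,X_M$ in order of date, breaking ties by the agent's index. Each $s_j(k)$ in (5) is either a decision made before period $t$ or the initial value $1$. Dropping the terms of the second kind only lowers the right side. As $\beta_i\delta_i\ge h\ge0$, condition (4) holds.

All members of $S$ play $D$ in period $T$ exactly when at most $|S|$ specified decisions equal $1$. By Lemma 3(1), this has conditional probability at least $\sigma(h)^{|S|}$. Average over the revision dates and let $T\to\infty$. ∎

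The proof of Theorem 1(2) is in the Appendix. It orders the agents from slow to fast. Suppose that when a slow agent plays $C$, the faster agents settle on $C$ before she revises again. Her memory then consists of successful coordination on $C$, which holds her with strength $R_i^C$. While she plays $D$, nothing the others do can hold her with strength above $R_i^D$. Below the threshold $R_i^C>R_i^D$, so an accurate agent spends most of her time at $C$. Backward induction extends this to the whole network.

Unequal revision frequencies are not part of Guo's model. When mis-coordination payoffs are high enough, the threshold is exact without them, and one inattentive agent suffices.

**Proposition 1.** *Suppose Assumption 1 holds and $y\ge\eta^*w$. Let $n=2$, $\Delta=\rho_1=\rho_2=1$, $\eta_1<\eta^*$ and $\eta_2=1$. For every $\varepsilon>0$ there are $\boldsymbol\psi$ and $\boldsymbol\lambda$ such that $\mu(\text{both play }C)\ge1-\varepsilon$.*

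**Proof:** First set $\phi_1=\phi_2=0$, so that $\mathbf s(t)$ is a Markov chain on four states. As $\lambda_2\to\infty$, its transition matrix tends to the irreducible one in which $s_2(t+1)=s_1(t)$. In the limit chain the states $DC$ and $CD$ mark agent 1's switches in opposite directions. They therefore have the same stationary mass $\nu$.

The state $DD$ is entered only from $DC$, and is left with probability $\sigma(-\lambda_1R_1^D)$. Its mass is at most $\nu/\sigma(-\lambda_1R_1^D)$. The state $CC$ is entered from $CD$ with probability $\sigma(\lambda_1(y-\eta_1w))\ge\frac12$, and is left with probability $\sigma(-\lambda_1R_1^C)$. Its mass is at least $\nu/[2\sigma(-\lambda_1R_1^C)]$. Since $R_1^C>R_1^D>0$, the mass of $CC$ tends to one as $\lambda_1\to\infty$. Choose $\lambda_1$, and then a finite $\lambda_2$, so that this mass exceeds $1-\varepsilon$.

Now let $\psi_1,\psi_2\to\infty$. The chains live on a common compact space, and their kernels are weakly continuous jointly in the state and $\boldsymbol\phi$. Every limit point of $\mu$ is therefore stationary for $\boldsymbol\phi=\mathbf 0$. By the uniqueness in Lemma 1, the claim holds for large finite $\boldsymbol\psi$. ∎

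**Example 1.** Guo's first example has $(z,w,x,y)=(4,2,1,-2)$. Here $\eta^*=2/3$ and $\delta_i=(3\eta_i-2)/2$. Suppose all agents are belief learners with $\lambda_i/\psi_i\ge2$ and at least five neighbours. Then $h\ge5$, so each plays $C$ less than $0.7\%$ of the time, whatever the size and shape of the network. If instead all $\eta_i=0.6$, there are accuracies and revision frequencies on the same network under which everyone plays $C$ more than $99\%$ of the time.

## 5 Selection among Behavioural Equilibria

I now hold $\boldsymbol\lambda$ and $\boldsymbol\psi$ fixed, set all $\rho_i=1$, and let $\Delta\to0$. Memory then spans many rounds, while choices remain noisy. The set of behavioural equilibria does not change along this limit, and the question is which of them carries the stationary distribution. There is a natural candidate.

**Proposition 2.** *Suppose Assumption 1 holds. For every network and all $\boldsymbol\psi,\boldsymbol\lambda,\boldsymbol\eta$, system (2) has exactly one fixed point $\mathbf q^+\ge\mathbf 0$. It is strictly positive, it is a behavioural equilibrium, and it is the greatest fixed point. Every solution starting in $\mathcal Q^+=\prod_i[0,Q_i]$ satisfies*
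$$\|\mathbf q(t)-\mathbf q^+\|_\infty\le Be^{-\gamma t}.$$
*The constants $B,\gamma>0$ depend only on the payoffs, an upper bound on degrees, and positive lower and upper bounds on the $\psi_i$ and $\lambda_i$.*

The proof is in the Appendix. Other behavioural equilibria may coexist with $\mathbf q^+$. Examples are one in which everybody favours $C$, and those in which different groups favour different actions. The next result eliminates all of them.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and that $\rho_i=1$ and $\eta_i>\eta^*$ for all $i$. With $A$ as in Section 4, put*
$$h_0=\min_i\frac{\lambda_id_i\delta_i}{\psi_i},\qquad V=\max_j\Big\{\sum_i\Big(4+\frac2{\psi_i}\Big)A_{ij}^2+2\max_iA_{ij}\Big\}.$$
*Then for every agent $i$ and every $\Delta\in(0,1]$:*

*(1) $\ \mu(q_i<0)\le\exp\big(-h_0^2/(2V\Delta)\big)$.*

*(2) $\ \int|q_i-q_i^+|\,d\mu\le B\Delta^\alpha$.*

*The constants $B,\alpha>0$ depend only on the quantities listed in Proposition 2 and a positive lower bound on the $\eta_j-\eta^*$. In particular, they do not depend on $n$.*

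**Proof of (1):** Start the process as in the proof of Theorem 1(1), and fix $T$. Every $s_j(k)$ with $0\le k<T$ is now a decision. By (5), condition (4) holds with $h_0$ in place of $h$. The coefficient of decision $u=(j,k)$ in a decision $v=(l,t)$ with $t>k$ is $\Delta\phi_l^{\,t-1-k}A_{lj}$, and coefficients within a period are zero. By (3),
$$4\sum_{v>u}c_{vu}^2\le4\sum_l\frac{\Delta^2A_{lj}^2}{1-\phi_l^2}\le\Delta\sum_l\Big(4+\frac2{\psi_l}\Big)A_{lj}^2.$$
Also by (5), $\lambda_iq_i(T)\ge h_0+\sum_ub_uX_u$, where $b_{(j,k)}=\Delta\phi_i^{\,T-1-k}A_{ij}\le\Delta A_{ij}$. Lemma 3(2) with $\tau^2=V\Delta$ gives the stated bound for $\mathbb P(q_i(T)<0)$. The set $\{q_i<0\}$ is open, so the bound passes to the weak limit $\mu$. ∎

The proof of (2) is in the Appendix. Part (1) places each agent in the region where she favours $D$, and Proposition 2 shows that this region is attracted to $\mathbf q^+$.

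Under belief learning, the fixed points of (2) are the logit quantal response equilibria with precisions $\lambda_i/\psi_i$. By uniqueness, the strategy profile at $\mathbf q^+$ varies continuously with the precisions, and it tends to uniform play as they vanish. Theorem 2 therefore gives a learning foundation, in these games, for the rule of McKelvey and Palfrey (1995) of following the equilibrium branch that starts at uniform play.

**Example 2.** Many neighbours can do the work of long memory. Take belief learners on a $d$-regular network with $\psi_i=\psi$ and $\lambda_i=\lambda/d$, so that they respond to average payoffs. Then $K_i=0$, $h_0$ does not depend on $d$, and $V$ is proportional to $1/d$. Hence $\mu(q_i<0)\le e^{-cd/\Delta}$, where $c>0$ depends only on $\lambda$, $\psi$ and the payoffs.

## 6 Model Extensions

### 6.1 Cohesive Groups and Waiting Times

Long-run predictions matter less if they take very long to be reached (Ellison, 1993). Young (1998) showed that close-knit groups remove the dependence on population size under log-linear learning. There is a counterpart here.

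For a set $S$ of agents and $i\in S$, let $o_i=|N_i\setminus S|/d_i$ be the share of her links that leave $S$. Put $h_S=\min_{i\in S}\beta_i(\delta_i-J_io_i)$.

**Proposition 3.** *Suppose Assumption 1 holds and $h_S\ge0$. For every $\varepsilon>0$ there is a $T$ such that, from any initial state with $\mathbf q(0)\in\mathcal Q$, and however agents outside $S$ behave,*
$$\mathbb P(s_i(t)=C)\le\frac1{1+e^{h_S}}+\varepsilon\qquad\text{for all }i\in S\text{ and }t\ge T.$$
*The time $T$ depends only on $\varepsilon$, $\Delta$, the payoffs, the links within $S$, and the degrees and parameters of the members of $S$.*

**Proof:** Define an auxiliary process on $S$, with the same choice rule and
$$\tilde q_i(t+1)=\phi_i\tilde q_i(t)+\Delta\Big[d_i(\delta_i-J_io_i)+d_iK_i\tilde s_i(t)+J_i\sum_{j\in N_i\cap S}\tilde s_j(t)\Big].$$
Give it the same initial state and revision dates as the true process, and generate the choices in both from the same uniform random numbers. Lemma 2 and induction give $q_i\ge\tilde q_i$ and $s_i\ge\tilde s_i$ on $S$ at all dates, whatever the outsiders do.

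Lemma 1 applies to the auxiliary process, on a larger box if necessary. So does the proof of Theorem 1(1), with $\delta_i-J_io_i$ in place of $\delta_i$. Thus $\mathbb P(\tilde s_i(t)=C)$ converges, uniformly over initial states, to a limit of at most $1/(1+e^{h_S})$. The auxiliary process involves only the listed data. ∎

For belief learners, $h_S\ge0$ says that $S$ is $\frac{2(z-x)}{z-x+w-y}$-cohesive in the sense of Morris (2000). The same number appears in Guo's Proposition 6 on cascades. If every agent belongs to such a group, and the groups come in finitely many types, one waiting time serves populations of every size.

### 6.2 Aspirations, Directed Links and Negative Payoffs

The proof of Theorem 1 uses the payoffs one agent at a time. It therefore allows agent $i$ to measure them against her own aspiration level $\hat u_i$, a case Guo leaves for future work. Subtracting $\hat u_i$ from her payoffs does not change $\eta^*$. The theorem holds, with $\delta_i$ computed from the shifted payoffs, as long as $\hat u_i\le(w+x)/2$ for all $i$.

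The proof does not use symmetry or connectedness of $G$ either. Theorem 1 thus holds on directed networks without loops in which everyone observes at least one other agent.

Finally, Assumption 2 serves only to sign $\delta_i$. Without it, Theorem 1(2) is unchanged. Theorem 1(1) holds whenever all $\delta_i\ge0$, and Theorem 2 whenever all $\delta_i>0$, with constants depending on $\min_i\delta_i$. This covers belief learners in every game satisfying Assumption 1.

## 7 Concluding Remarks

Under Assumptions 1 and 2, attention to forgone payoffs decides whether risk dominance is a robust prediction of EWA learning. If all agents are above $\eta^*$, no network and no pattern of memories or revision frequencies can overturn it once choices are accurate. If all are below $\eta^*$, it can be overturned on every network. The threshold depends only on payoffs, so an experiment could move it across the estimated attention of its subjects.

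Several questions remain. Theorem 1(2) is an existence result, and does not say which convention is selected for given parameters below the threshold. When everyone revises in every period, I have shown that $\eta^*$ is exact only for games with $y\ge\eta^*w$, and I do not know whether it is exact for the limit in Theorem 2. I also give no estimate of waiting times outside the cohesive case.

## 8 Appendix

**Proof of Lemma 1.** The argument is a standard coupling for chains with fading memory (see Bressaud, Fernández and Galves, 1999). The chain is Feller on a compact space, so a stationary distribution exists.

Run two copies from arbitrary states, with the same revision dates and the same uniform random numbers. Let $\ell(t)$ be the number of consecutive periods, ending with $t-1$, in which their action profiles agreed, with $\ell(0)=0$. Fix $\phi\in(0,1)$ with $\phi\ge\max_i\phi_i$.

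If $\ell(t)=k\ge1$, the previous actions coincide and the attractions differ by at most a constant times $\phi^k$. The copies then disagree in period $t$ with conditional probability at most $B\phi^k$, for some $B\ge1$. Moreover, from any two states there is probability at least some $c>0$ that everyone revises and chooses $D$ in both copies. So for every $k\ge0$, the probability of disagreement given $\ell(t)=k$ is at most $\epsilon_k=\min\{1-c,B\phi^k\}$.

Since $\epsilon_k$ is non-increasing, $\ell$ stochastically dominates the chain that moves from $k$ to $0$ with probability $\epsilon_k$ and to $k+1$ otherwise. That chain tends to infinity almost surely, because $\prod_k(1-\epsilon_k)>0$. The distance between the copies therefore tends to zero in probability, uniformly over initial states. Starting one copy from a stationary distribution gives both convergence and uniqueness. ∎

**Proof of Lemma 3.** For $\theta\in[0,h]$, let $\mathbb P_\theta$ be the law under which $X_v=1$ with conditional probability exactly
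$$p_v=\sigma\Big(\theta+\sum_{u<v}c_{vu}X_u\Big).$$
Generating decisions from common uniform random numbers shows that the given sequence dominates one with law $\mathbb P_h$. Both claims are lower bounds on probabilities of increasing events, so it suffices to prove them under $\mathbb P_h$. Under $\mathbb P_0$, the vectors $X$ and $-X$ have the same law.

Let $U$ be a non-decreasing function of $X$ with values in $[0,1]$. Put $U_v=\mathbb E_\theta[U\mid X_1,\dots,X_v]$. Let $U_v^\pm$ be its values when $X_v=\pm1$, and let $\nabla_vU=U_v^+-U_v^-$. These are functions of $X_1,\dots,X_{v-1}$. The same coupling gives $0\le\nabla_vU\le1$. We have
$$U_v-U_{v-1}=(\mathbf 1\{X_v=1\}-p_v)\nabla_vU,\qquad \partial_\theta\log\mathbb P_\theta(X)=\sum_v(\mathbf 1\{X_v=1\}-p_v).$$
Martingale differences are orthogonal. So for any two such functions $U$ and $U'$,
$$\partial_\theta\mathbb E_\theta U=\sum_v\mathbb E_\theta\big[p_v(1-p_v)\nabla_vU\big],\tag{6}$$
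$$\operatorname{Cov}_\theta(U,U')=\sum_v\mathbb E_\theta\big[p_v(1-p_v)\nabla_vU\,\nabla_vU'\big]\ \ge\ 0.\tag{7}$$

*Part (1).* Take $U=\mathbf 1\{X_k=1\}$ and $f(\theta)=\mathbb E_\theta U\in(0,1)$. Since $\nabla_vU\ge(\nabla_vU)^2$, formulas (6) and (7) give $f'\ge f(1-f)$. Symmetry gives $f(0)=\frac12$. Integrating the derivative of $\log[f/(1-f)]$ yields $f(h)\ge\sigma(h)$. By (7), increasing events are non-negatively correlated. The bound for a set $S$ follows by induction on $|S|$.

*Part (2).* Let $\Phi$ be the standard normal distribution function and $\mathcal I=\Phi'\circ\Phi^{-1}$. Then
$$\mathcal I'=-\Phi^{-1},\qquad \mathcal I''=-1/\mathcal I\le-\sqrt{2\pi}<-2.$$
So $\mathcal I(p)-p(1-p)$ is concave and vanishes at $0$ and $1$, whence $\mathcal I(p)\ge p(1-p)$. It follows that $\chi=\Phi^{-1}\circ\sigma$ satisfies $0<\chi'\le1$.

Take
$$U=\Phi\Big(\frac{\theta+\sum_vb_vX_v}{\tau}\Big),\qquad f(\theta)=\mathbb E_\theta U.$$
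Symmetry again gives $f(0)=\frac12$.

*Step 1: no single decision matters much.* I claim that for every $u$,
$$\Phi^{-1}(U_u^+)-\Phi^{-1}(U_u^-)\le\tau.\tag{8}$$
Fix $X_1,\dots,X_{u-1}$. Given real inputs $(W_v,W_v')_{v>u}$ and $W_*$, construct $X_{u+1},\dots,X_M$ recursively as follows. Let
$$\ell_v=\theta-c_{vu}+\sum_{k<v,\ k\ne u}c_{vk}X_k.$$
Define $r_v\in[0,1]$ by $\chi(\ell_v+2c_{vu})-\chi(\ell_v)=2c_{vu}r_v$, with $r_v=0$ if $c_{vu}=0$. Set $X_v=1$ if
$$\chi(\ell_v)+r_vW_v+\sqrt{1-r_v^2}\,W_v'>0,$$
and $X_v=-1$ otherwise. Let $E$ be the set of inputs for which
$$\frac{\theta-b_u+\sum_{v\ne u}b_vX_v}{\tau}+W_*>0.$$

Suppose the inputs are independent standard normals. Then $X_v=1$ with conditional probability $\sigma(\ell_v)$, which is its law when $X_u=-1$. So $E$ has probability $U_u^-$.

Now shift the mean of each $W_v$ to $2c_{vu}$, and the mean of $W_*$ to $2b_u/\tau$. Then $X_v=1$ with conditional probability $\sigma(\ell_v+2c_{vu})$, which is its law when $X_u=1$. The same set $E$ now has probability $U_u^+$. Since $\tau^2\ge2b_u$, the squared length of the shift is
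$$4\sum_{v>u}c_{vu}^2+\frac{4b_u^2}{\tau^2}\ \le\ 4\sum_{v>u}c_{vu}^2+2b_u\ \le\ \tau^2.$$
By the Neyman–Pearson lemma, among sets of given standard Gaussian measure, a half-space has the largest measure after a shift. So a shift of length at most $\tau$ raises $\Phi^{-1}$ of the measure of any set by at most $\tau$. This proves (8).

*Step 2: a differential inequality.* We have $U_{v-1}=p_vU_v^++(1-p_v)U_v^-$. Concavity of $\mathcal I$ gives
$$\mathcal I(U_{v-1})-\mathcal I(U_v^+)\le(1-p_v)\,\Phi^{-1}(U_v^+)\,\nabla_vU,$$
$$\mathcal I(U_{v-1})-\mathcal I(U_v^-)\le-p_v\,\Phi^{-1}(U_v^-)\,\nabla_vU.$$
Weight these by $p_v$ and $1-p_v$, add them, apply (8) and take expectations:
$$\mathbb E_\theta\mathcal I(U_{v-1})-\mathbb E_\theta\mathcal I(U_v)\le\tau\,\mathbb E_\theta\big[p_v(1-p_v)\nabla_vU\big].$$
Sum over $v$, noting that $U_0=f$ and $U_M=U$. The function $U$ also depends on $\theta$ directly, with $\partial_\theta U=\mathcal I(U)/\tau$. Together with (6), this gives
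$$\mathcal I(f)\le\mathbb E_\theta\mathcal I(U)+\tau\sum_v\mathbb E_\theta\big[p_v(1-p_v)\nabla_vU\big]=\tau f'.$$
Thus $(\Phi^{-1}\circ f)'\ge1/\tau$, and $f(h)\ge\Phi(h/\tau)$.

At $\theta=h$, we have $1-U\ge\frac12$ on the event $\{h+\sum_vb_vX_v\le0\}$. Its probability is therefore at most
$$2(1-f(h))\le2\Phi(-h/\tau)\le e^{-h^2/(2\tau^2)}.\qquad∎$$

**Proof of Theorem 1(2).** For every $i$ we have $R_i^C>R_i^D=(1-\eta_i)w+\eta_i(w-y)>0$.

For $k\le n$, let *system $k$* be the process in which agents $1,\dots,k-1$ always play $C$ and agents $k,\dots,n$ learn. By Lemma 1 it has a unique stationary distribution $\mu_k$, approached uniformly over initial states. In system $n+1$ everyone always plays $C$. I prove the following by downward induction on $k$:

> For every $\varepsilon>0$ there are $\lambda_i\ge\underline\lambda$ and $\rho_i\in(0,1]$, for $i\ge k$, such that $\mu_k(\text{someone plays }D)\le\varepsilon$.

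The case $k=n+1$ is trivial, and $k=1$ is the theorem. Assume the statement for $k+1$ and fix $\varepsilon$.

Choose $\lambda_k\ge\underline\lambda$ so large that
$$\sigma(-\beta_kR_k^C)\le\varepsilon\zeta/4,\qquad\text{where }\zeta:=\sigma(-\beta_kR_k^D).$$
Next choose $\varepsilon'\in(0,\varepsilon/4]$ with $\beta_k\bar g\varepsilon'\le\varepsilon\zeta/4$. Fix the parameters of agents $k+1,\dots,n$ by applying the induction hypothesis with $\varepsilon'$. Only $\rho_k$ remains to be chosen.

Run system $k$ from $\mu_k$ and fix $T\ge1$. By stationarity, agent $k$ is equally likely to switch in either direction in period $T$. Cancelling the factor $\rho_k$,
$$\mathbb E\big[\mathbf 1\{s_k(T-1)=D\}\,\sigma(-\lambda_kq_k(T))\big]=\mathbb E\big[\mathbf 1\{s_k(T-1)=C\}\,\sigma(\lambda_kq_k(T))\big].\tag{9}$$
Let $E$ be the event that she does not revise in periods $0,\dots,T-1$. It is independent of the initial state and of the other agents' random draws, and $\mathbb P(E)\ge1-T\rho_k$. Below, $o(1)$ denotes a quantity that vanishes as $T\to\infty$, uniformly in $\rho_k$ and the initial state.

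*On $E\cap\{s_k(-1)=D\}$*, every term $g_k$ in (1) is at most $R_k^D$. Hence $\lambda_kq_k(T)\le\beta_kR_k^D+o(1)$. The left side of (9) is therefore at least
$$\zeta\,\mu_k(s_k=D)-T\rho_k-o(1).$$

*On $E\cap\{s_k(-1)=C\}$*, agents $k+1,\dots,n$ follow system $k+1$ in periods $0,\dots,T-1$. By Lemma 1, the conditional probability that one of them plays $D$ in period $t$ is at most $\varepsilon'+\omega_t$. Here $\omega_t\to0$ and does not depend on $T$, $\rho_k$ or the initial state. In a period where none of them does, every term $g_k$ equals $-R_k^C$. In any other period each term differs from this by at most $2\bar g$. Summing with the geometric weights in (1), the conditional mean of $|\lambda_kq_k(T)+\beta_kR_k^C|$ is at most $2\beta_k\bar g\varepsilon'+o(1)$. Since $\sigma'\le\frac14$, the right side of (9) is at most
$$\sigma(-\beta_kR_k^C)+\beta_k\bar g\varepsilon'+T\rho_k+o(1)\ \le\ \varepsilon\zeta/2+T\rho_k+o(1).$$

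Combining the two bounds,
$$\mu_k(s_k=D)\le\frac\varepsilon2+\frac{2T\rho_k+o(1)}{\zeta}.$$
The second case, applied to period $T-1$, also gives
$$\mu_k(s_k=C\text{ and someone else plays }D)\le\frac\varepsilon4+T\rho_k+o(1).$$
Take $T$ large and then $\rho_k$ small. The two probabilities then sum to at most $\varepsilon$. ∎

**Proof of Proposition 2.** The argument is the sublinearity method for cooperative systems (see Smith, 1986). In the polynomial $g_i(m,m')$, the constant term and the coefficient of $mm'$ are
$$H_i=\tfrac14(1+\eta_i)(w+x-y-z)>0,\qquad L_i=\tfrac14(1-\eta_i)(w-z+y-x)\le0.$$
On the face $q_i=0$ of $\mathcal Q^+$ we have $F_i\ge d_iH_i>0$. On the face $q_i=Q_i$ we have $F_i<0$. So $\mathcal Q^+$ is forward invariant. By the Poincaré–Miranda theorem it contains a fixed point $\mathbf q^+$, which must be interior.

In the coordinates $\mathbf m$, system (2) reads $\dot m_i=\kappa_if_i(\mathbf m)$, where $\kappa_i=\lambda_i(1-m_i^2)/2$ and
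$$f_i(\mathbf m)=-\frac{2\psi_i}{\lambda_i}\operatorname{artanh}m_i+\sum_{j\in N_i}g_i(m_i,m_j).$$
The function $f_i$ is non-decreasing in $m_j$ for $j\ne i$. Since $L_i\le0$ and $\operatorname{artanh}$ is convex on $[0,1)$,
$$f_i(\theta\mathbf m)\ge\theta f_i(\mathbf m)+(1-\theta)d_iH_i\qquad\text{for }\mathbf m\in[0,1)^n,\ \theta\in[0,1].\tag{10}$$

Choose $\gamma>0$ with $\gamma<\kappa_id_iH_i$ throughout $\mathcal Q^+$ for all $i$. This can be done using only the listed bounds. Let $\theta(t)=1-e^{-\gamma t}$, so that $\dot\theta=\gamma(1-\theta)$. I claim that every solution starting in $\mathcal Q^+$ satisfies
$$\theta(t)\,\mathbf m^+\le\mathbf m(t)\qquad\text{and}\qquad\theta(t)\,\mathbf m(t)\le\mathbf m^+.$$
Both inequalities hold at $t=0$.

Suppose the first holds at some time, with equality in coordinate $i$. By monotonicity and (10), $f_i(\mathbf m)\ge f_i(\theta\mathbf m^+)\ge(1-\theta)d_iH_i$. Hence
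$$\frac d{dt}(m_i-\theta m_i^+)\ge(1-\theta)(\kappa_id_iH_i-\gamma)>0.$$
Suppose the second holds with equality in coordinate $i$. Then $0=f_i(\mathbf m^+)\ge f_i(\theta\mathbf m)\ge\theta f_i(\mathbf m)+(1-\theta)d_iH_i$. Hence
$$\frac d{dt}(\theta m_i)\le(1-\theta)(\gamma-\kappa_id_iH_i)<0.$$
So neither inequality can be lost, which proves the claim.

It follows that $|m_i(t)-m_i^+|\le e^{-\gamma t}$. On $\mathcal Q^+$ we have $dq_i/dm_i=1/\kappa_i$, which is bounded in terms of the listed quantities. This gives the stated estimate.

Every fixed point satisfies $|q_i|\le d_i\bar g/\psi_i<Q_i$, so $\mathbf q^+$ is the only non-negative one. It attracts a neighbourhood of itself uniformly, and is therefore asymptotically stable. Finally, a cooperative system preserves the order of solutions. The solution starting from $(Q_1,\dots,Q_n)$ stays above every fixed point and converges to $\mathbf q^+$. So $\mathbf q^+$ is the greatest fixed point. ∎

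**Proof of Theorem 2(2).** All constants below depend only on the quantities listed in the theorem, and $B$ may change from line to line. Run the chain from $\mu$. Let $\bar{\mathbf q}(\cdot)$ solve (2) with $\bar q_i(0)=\max\{q_i(0),0\}$, and put
$$e_k=\max_i\mathbb E\,|q_i(k)-\bar q_i(k\Delta)|.$$
The listed quantities bound $h_0$ away from zero and bound $V$ above. So part (1) gives $e_0\le B\sqrt\Delta$.

Given the past, the actions in period $k$ are independent with means $m_j$, and $g_i$ is affine in each argument. Hence
$$q_i(k+1)-q_i(k)=\Delta F_i(\mathbf q(k))+\xi_i(k)+O(\Delta^2),$$
where the $\xi_i(k)$ are martingale differences bounded by $2d_i\bar g\Delta$. In particular, $\mathbb E|\sum_{l<k}\xi_i(l)|\le B\Delta\sqrt k$. The sequence $\bar{\mathbf q}(k\Delta)$ satisfies the same recursion without the term $\xi$.

Because degrees are bounded, $|F_i(\mathbf q)-F_i(\mathbf q')|\le\sum_j\Lambda_{ij}|q_j-q_j'|$ for constants $\Lambda_{ij}\ge0$ whose row sums are at most some $\Lambda$. For $k\Delta\le T$ we obtain
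$$e_k\le\Lambda\Delta\sum_{l<k}e_l+B\big(\sqrt\Delta+\sqrt{T\Delta}+T\Delta\big).$$
The discrete Gronwall inequality gives $e_k\le B\sqrt\Delta\,e^{(\Lambda+1)T}$.

Take $T=\ln(1/\Delta)/[4(\Lambda+1)]$ and $k=\lfloor T/\Delta\rfloor$, so that $k\Delta\ge T-1$. By stationarity and Proposition 2,
$$\int|q_i-q_i^+|\,d\mu=\mathbb E\,|q_i(k)-q_i^+|\le B\Delta^{1/4}+Be^{-\gamma(T-1)}.$$
This is at most $B\Delta^\alpha$ with $\alpha=\frac14\min\{1,\gamma/(\Lambda+1)\}$. ∎
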